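# Byte Pair Encoding on Random Languages: A Threshold for Word Recovery and an Average-Case Factor of Two in Token Count

Claude

*Autonomous unpublished manuscript*

## Abstract

Byte Pair Encoding (BPE) is meant to discover the recurring units of a text. We determine when it does so on a *random language*: $W$ uniformly random words of length $\ell$ over $n$ letters, written in random order without delimiters. We let $W\to\infty$ with $\log_n W\to\lambda\in(0,\infty]$ and $2\lceil\log_n W\rceil\le\ell\le W^{o(1)}$. The text has at least $W^2$ words, and the merge budget is sufficiently large and of the form $W^{1+o(1)}$.

We first prove a threshold at $\lambda=2$. Below it, BPE turns almost every word into one token and is asymptotically optimal. Above it, BPE keeps at most a $2/\lceil\lambda\rceil+o(1)$ fraction of the word boundaries and uses at least $2-2/\lceil\lambda\rceil-o(1)$ tokens per word. We then show that the best merge sequence still uses only $1+o(1)$ tokens per word, provided $\ell/\log_n W\to\infty$. Under this condition, when $\lambda=\infty$ (for example, on any fixed alphabet), BPE uses $2+o(1)$ times the optimal number of tokens with high probability.

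Finally, for fixed alphabets, polylogarithmic word lengths and budgets $W\operatorname{polylog}W$, we extend the factor of two to words spelled by any fixed positive Markov chain and drawn from a Zipf law with exponent below 1.

# Chapter 1. Introduction

## 1.1 Motivation

BPE [2, 3] builds a vocabulary by repeatedly merging a most frequent adjacent pair. The thesis [1] examines it on two kinds of input. The first consists of engineered four-letter words, where BPE merges the middle pair, spoils two better merges, and obtains about half of the optimal utility. The second is a uniformly random string, where a conjectural model predicts near-optimal behavior for about $n^2/4$ merges. The thesis reads this contrast as a separation between the worst case and the average case. It asks which properties of the input decide between them, and what happens under distributions closer to language.

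A uniformly random string contains no words to find. We therefore combine the two kinds of input: the text is made of words, and the words are random. We measure the number of tokens left, since this determines the cost of running a language model.

In this model the deciding property is the size of the lexicon compared with $n^2$, the number of letter pairs. Below this size, pairs inside words stand out and BPE finds the words. Far above it, the engineered failure becomes typical, and BPE merges across almost every word boundary. The reason is that its early merges carry too little information to describe the lexicon. They treat word boundaries like all other positions, and a boundary that has been merged cannot be restored.

## 1.2 Preliminaries

Let $\Sigma$ be an alphabet of $n\ge2$ letters, and let $S\in\Sigma^N$.

**Definition 1.1 (Merge step).** A merge step chooses a pair of symbols $(u,v)$, scans the current string from the left, and replaces non-overlapping occurrences of the pair by a new symbol. Its *utility* is the number of replacements.

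**Definition 1.2 (Tokens and cuts).** A *token* is an occurrence of a symbol in the current string. The *spelling* of a token, an adjacent pair or a merge is the string of letters it represents. Lengths always refer to spellings. A *gap* is a place between consecutive letters of $S$, and a *cut* is a gap between two tokens.

Merges only remove cuts. At each step BPE performs a merge of maximum utility, stopping if one token remains. Our results hold for every tie-breaking rule. We write $\mathrm{BPE}(S,m)$ for its total utility after $m$ steps, and $\mathrm{OPT}(S,m)$ for the largest total utility of at most $m$ merge steps.

## 1.3 Problem Definition

**Definition 1.3 (Random language).** Draw a *lexicon* $w_1,\dots,w_W$ independently and uniformly from $\Sigma^\ell$. Independently, draw $J_1,\dots,J_T$ uniformly from $\{1,\dots,W\}$. The text is
$$S=w_{J_1}w_{J_2}\cdots w_{J_T},\qquad N=T\ell .$$
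The $T-1$ gaps between consecutive words are the *boundaries*.

**Standing assumptions.** In Chapters 3 and 4, all parameters are functions of $W\to\infty$. With $h=\lceil\log_nW\rceil$, we assume
$$\log_nW\to\lambda\in(0,\infty],\qquad 2h\le\ell\le W^{o(1)},\qquad T\ge W^2. \tag{1}$$
An $o(1)$ term in a statement about random quantities tends to zero in probability.

**Objective.** We compare the numbers of tokens per word,
$$\tau(m)=\frac{N-\mathrm{BPE}(S,m)}{T},\qquad \tau^*(m)=\frac{N-\mathrm{OPT}(S,m)}{T}.$$
Thus $\tau^*/\tau$ is the fraction of the optimal compression rate that BPE attains. We also study $\rho(m)$, the fraction of boundaries that are still cuts after $m$ BPE steps.

**Example.** The text `riverstonecloud` has one token per word when cut as `river·stone·cloud`. The segmentation `r·ive·rs·ton·ec·lou·d` illustrates the failure that we prove. It spends one token inside each word and another across each boundary.

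## 1.4 Related Work

Zouhar et al. [4] formalized BPE as an optimization algorithm. Kozma and Voderholzer [5] proved that it obtains at least $1/3$ of the optimal utility, and that its worst-case ratio for token count is unbounded. The extended version of their paper gives the upper bound $(1-e^{-2})/2$ for utility, and Baliga, Xie and Byju [6] proved this constant exact. The worst-case constant $1/2$ conjectured in [1] is therefore false.

The closest result to ours is [7]. It shows that the worst-case utility deficit on a fixed alphabet has order $1/\log m$, using a designed corpus in which a forced first merge erases a boundary. Our instances are typical samples, and the loss we find is a constant factor in token count. Utility hides this loss, since the utility ratio $(\ell-\tau)/(\ell-\tau^*)$ tends to 1 when $\ell\to\infty$ and $\tau$ is bounded.

Gańczorz [9] gives entropy bounds for Re-Pair, the compression version of BPE. Rajaraman, Jiao and Ramchandran [8] analyze a sequential variant on Markov sources, and Avalos and Can [10] derive approximate flow equations. We know of no earlier theorem that says when BPE recovers a random lexicon.

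Two experimental findings point in the same direction as our results. Bostrom and Durrett [11] found that BPE aligns poorly with morphology. Liu et al. [12] found that, without pretokenization, BPE often joins the end of one word to the start of the next, and compresses worse than a run that respects word boundaries at first.

The tools in Chapter 2 are standard, and we credit them there. Our locality lemma combines Hammersley's bound on increasing subsequences [15] with a chain argument of the kind used for random sequential adsorption [16].

## 1.5 Main Results

The first three results assume (1).

**The threshold.** Let $W\ell^3\log W\le m\le W^{1+o(1)}$. If $\lambda<2$, BPE recovers almost every word and is asymptotically optimal. If $\lambda>2$, then $\tau=2-\rho+o(1)$ and $\rho\le2/\lceil\lambda\rceil+o(1)$. For finite non-integer $\lambda>2$ we obtain
$$2-\frac{2}{\lceil\lambda\rceil}-o(1)\le\tau\le2-\frac1{\lfloor\lambda\rfloor}+o(1)$$
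(Theorem 3.6). In particular, the number of tokens per word jumps from 1 to at least $4/3$ at the threshold.

**Other merge sequences.** If $\ell$ is fixed and $\lambda>2$, no merge sequence of any length recovers almost every word (Theorem 3.7). For words of fixed length, BPE thus attains the best possible threshold.

**The approximation factor.** If $\lambda>2$ and $\ell/h\to\infty$, some sequence of $W^{1+o(1)}$ merges uses $1+o(1)$ tokens per word. If moreover $\lambda=\infty$, then $\tau^*/\tau\to1/2$ at such budgets (Theorem 4.1). For $\lambda=\infty$, BPE stays bounded away from one token per word even with $W^\gamma$ merges, for any fixed $\gamma<5/4$ (Lemma 3.5).

**Weighted languages.** Fix the alphabet, spell words by a fixed positive Markov chain, and let $\ell$ be polylogarithmic and at least a suitable multiple of $\log W$. Under a Zipf law with exponent at most 1, BPE loses almost every boundary at every unbounded budget. For exponents below 1 and $\ell/\log W\to\infty$, the factor of two holds at sufficiently large budgets $W\operatorname{polylog}W$ (Theorem 5.1).

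# Chapter 2. Bounds for Arbitrary Strings

This chapter uses no randomness. The first lemma is a standard property of merge sequences; see [13] for a formal treatment.

**Lemma 2.1.** Fix a merge sequence.

(a) The tokens between two cuts after $t$ steps are those obtained by applying the same $t$ steps to the letters between these cuts alone. The ends of the string may serve as cuts here.

(b) At any time, a string is the spelling of at most one type of adjacent pair. Merges of positive utility have distinct spellings.

*Proof.* For (a), use induction on $t$. Occurrences of $(u,v)$ with $u\ne v$ are disjoint, and all are replaced. A merge $(u,u)$ pairs each maximal run from its left end. If a cut inside the run survives, an even number of the run's tokens precede it, so the pairing restarts at that cut.

For (b), an adjacent pair spelling $z$ is, by (a), the current tokenization of $z$ alone. After this pair is merged, $z$ alone is one token forever. Hence no later adjacent pair spells $z$. ∎

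The next lemma is due to Charikar et al. [14].

**Lemma 2.2.** The spellings of $m$ merges contain at most $m(d-1)$ distinct substrings of length $d\ge2$.

*Proof.* Consider the first merge whose spelling contains a given substring. The substring must cross the junction between the two merged symbols, which leaves at most $d-1$ positions. ∎

The following count of short pairs is essentially that of [7, Theorem 5].

**Lemma 2.3.** After $k$ steps of BPE, each string is the spelling of at most $2N/k$ adjacent pairs. For each $d\ge1$, at most $4n^dN/k$ adjacent pairs have length at most $d$, and the number of cuts is at most
$$N\left(\frac2{d+1}+\frac{4n^d}{k}\right).$$

*Proof.* A step of utility $x$ creates $x$ copies of a new symbol, so pairs containing that symbol have utility at most $x$. Other pairs gain no occurrences. Hence the maximum utility never increases, and after $k$ steps it is at most $N/k$. A pair has at most twice as many occurrences as its utility. Lemma 2.1(b) now gives the first claim.

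There are at most $2n^d$ strings of length at most $d$, which gives the second claim. The lengths of all adjacent pairs sum to at most $2N$, so at most $2N/(d+1)$ of them are longer than $d$. ∎

Now let $S$ be any concatenation of $T$ words from a lexicon of $W$ words of length $\ell$. The *$(a,b)$-window* of a boundary consists of the $a$ letters before it and the $b$ letters after it. We use two further quantities.

- $U_{a,b}(m)$ is the largest fraction of boundaries whose $(a,b)$-window lies inside one token, over all sequences of at most $m$ merges.
- $\rho_r(m)$ is the fraction of boundaries that have a cut at distance less than $r$ after $m$ BPE steps. Thus $\rho_1=\rho$.

**Lemma 2.4.** Let $1\le r\le h\le\ell/2$ be integers.

(a) After $m$ BPE steps, at most $2TW\ell^3/m$ adjacent pairs lie inside words, and
$$\tau(m)\le2-\rho(m)+2W\ell^3/m .$$

(b) $\tau(m)\ge2-\rho_r(m)-2U_{r,h}(m)-2U_{h,r}(m)-2/T$.

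(c) $\tau^*(m)\ge1-U_{h,h}(m)-1/T$.

*Proof.* The lexicon words have at most $W\ell^2$ substrings, so Lemma 2.3 bounds the number of pairs inside words. A word containing $j\ge1$ whole tokens contains $j-1$ such pairs. Every remaining token crosses a boundary that is no longer a cut. This proves (a).

Call the gaps at distance less than $h$ from a boundary its *zone*. The zones are disjoint. If the $(h,h)$-window is not inside a token, the zone contains a cut. This proves (c).

A boundary counted by $\rho_r$ has at least one cut in its zone. Consider any other boundary, and suppose that neither its $(r,h)$-window nor its $(h,r)$-window is inside a token. Its zone then contains a cut to the right of the boundary and another to the left. Summing over zones proves (b). ∎

# Chapter 3. Tokenizing a Random Language

We divide the run of BPE into two parts. During the first $W^{1-\varepsilon}$ steps, cuts are spread evenly over the positions within words. During the remaining steps, the budget is too small to create many tokens that extend far across a boundary.

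## 3.1 The First Steps

We first show that a cut in random text is determined by a short context, whatever the merge sequence.

Fix a merge sequence and an integer $R$. For $x\in\Sigma^{2R}$, put $f^+(x)=1$ if the middle gap of $x$ is a cut in the tokenization of $yxy'$ for *some* strings $y,y'$. Put $f^-(x)=1$ if this holds for *all* $y,y'$. Both functions are otherwise zero.

**Lemma 3.1 (Locality).** Consider a stationary Markov chain on $\Sigma$, with stationary law $\pi$, such that
$$P(a,b)\le p\quad\text{and}\quad P(a,b)\le\kappa\,\pi(b)\qquad\text{for all }a,b,$$
where $p\in[1/2,1)$ and $\kappa$ is a positive integer. Let $Q\ge32\kappa$ be an integer, let $R=Q^8$, and let $X$ consist of $2R$ consecutive letters of the chain. For every sequence of at most $k$ merges with distinct spellings, where $k\ge1$,
$$\Pr[f^+(X)\ne f^-(X)]\le5kQ^9p^Q .$$

The proof is in Appendix A. For independent uniform letters we may take $p=1/2$ and $\kappa=1$.

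Next we show that no small family of local tests distinguishes the text from a uniform string. Call the gap after the $j$-th letter of the $i$-th word *gap $(i,j)$*, for $1\le j\le\ell$.

**Lemma 3.2.** Fix $\varepsilon\in(0,1)$. Let $R\le W^{o(1)}$, and let $\mathcal F$ be a deterministic family of functions $\Sigma^{2R}\to\{0,1\}$ with $\log|\mathcal F|\le W^{1-\varepsilon+o(1)}$. With high probability, the following holds for all $f\in\mathcal F$ and all $j$. The average over $i$ of $f$ on the $2R$ letters around gap $(i,j)$ is within $W^{-\varepsilon/3}$ of the mean of $f$ on uniform strings. Terms for which these letters do not exist may be given either value.

*Proof.* Call $i$ *regular* if $R<i\le T-R$ and $J_{i-R},\dots,J_{i+R}$ are distinct. The expected fraction of irregular $i$ is at most $W^{-1+o(1)}$. By Markov's inequality, the fraction is at most $W^{-1/2}$ with high probability. By a Chernoff bound, with high probability every index occurs at most $2T/W$ times. Fix $J_1,\dots,J_T$ with both properties.

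For regular $i$, the letters around gap $(i,j)$ are uniform on $\Sigma^{2R}$. Let $F$ be the sum of $f$ over regular $i$, divided by $T$. Then $F$ is a function of the $W$ independent lexicon words, and changing one of them changes $F$ by at most $c=2(2R+1)/W$. McDiarmid's inequality [17] gives
$$\Pr[|F-\mathbb EF|>t]\le2\exp\!\left(-\frac{2t^2}{Wc^2}\right).$$
For $t=W^{-\varepsilon/3}/2$, this is at most $\exp(-W^{1-2\varepsilon/3-o(1)})$. A union bound over $f$ and $j$ completes the proof, since the irregular terms contribute at most $W^{-1/2}$. ∎

**Lemma 3.3.** Fix $\varepsilon\in(0,1/2)$ with $(1-2\varepsilon)\lambda>1$, and put
$$k=\lfloor W^{1-\varepsilon}\rfloor,\qquad d=\lfloor(1-2\varepsilon)\log_nW\rfloor .$$
With high probability, after $k$ BPE steps there is a number $\mu$ with the following properties.

(a) For every $j$, the fraction of $i$ for which gap $(i,j)$ is a cut is $\mu+O(W^{-\varepsilon/3})$.

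(b) $\mu\le2/(d+1)+O(W^{-\varepsilon/3})$.

(c) Only $o(T)$ adjacent pairs have length at most $d$.

*Proof.* Take $Q=\lceil3\log_2W\rceil$ and $R=Q^8$. Let $\mathcal F$ contain $f^+$ and $f^-$ for every sequence of at most $k$ merges with distinct spellings. There are at most $(k+1)(n+k)^{2k}$ such sequences. Since $\log n=O(\log W)$, Lemma 3.2 applies.

By Lemma 2.1(b), the sequence chosen by BPE is among them. Let $\mu$ be the uniform mean of its function $f^+$. By Lemma 3.1, the uniform mean of its $f^-$ is at least $\mu-1/W$. The indicator of a cut lies between $f^-$ and $f^+$, which proves (a).

Averaging (a) over $j$ shows that $S$ has $N(\mu+O(W^{-\varepsilon/3}))$ cuts. Since $n^d/k=O(W^{-\varepsilon})$ and $\ell\le W^{o(1)}$, Lemma 2.3 gives (b) and (c). ∎

## 3.2 The Remaining Steps

Put $c_a=\max(1/W,\,n^{-a})$. In particular, $c_h=1/W$.

**Lemma 3.4.** For $1\le a,b\le h$,
$$\mathbb E\,U_{a,b}(m)\le\sqrt{10\,m\ell\,c_ac_b}.$$

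*Proof.* Given $S$, let $C$ be the probability that two independently and uniformly chosen boundaries have equal $(a,b)$-windows. By Lemma 2.2, the windows lying inside tokens belong to a set of at most $m\ell$ strings. Cauchy–Schwarz therefore gives $U_{a,b}(m)\le\sqrt{m\ell C}$.

Two boundaries that are neither equal nor consecutive involve four independent indices. Since $a+b\le\ell$, the suffixes of length $a$ in the lexicon are independent of the prefixes of length $b$. Hence
$$\mathbb EC\le\left(\frac1W+n^{-a}\right)\left(\frac1W+n^{-b}\right)+\frac3{T-1}\le10c_ac_b .$$
Now apply Jensen's inequality. ∎

For $m\le W^{1+o(1)}$ this gives $U_{h,h}(m)=o(1)$. By Lemma 2.4(c),
$$\tau^*(m)\ge1-o(1). \tag{2}$$

**Lemma 3.5.** Suppose $\lambda=\infty$, and fix $\gamma\in[1,5/4)$. If $m\le W^{\gamma+o(1)}$, then
$$\tau(m)\ge6-4\gamma-o(1).$$

*Proof.* Since $\tau$ is non-increasing, assume $m\ge W$. Fix a small $\varepsilon>0$, and put
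$$r=\lceil(\gamma-1+\varepsilon)\log_nW\rceil\le h .$$
Lemma 3.4 shows that $U_{r,h}(m)$ and $U_{h,r}(m)$ have expectation at most $W^{-\varepsilon/2+o(1)}$.

Every cut after $m$ steps was a cut after the $k$ steps of Lemma 3.3. There are $2r-1$ gaps at distance less than $r$ from a boundary, so
$$\rho_r(m)\le(2r-1)\left(\frac2{d+1}+O(W^{-\varepsilon/3})\right)\le\frac{4(\gamma-1+\varepsilon)}{1-2\varepsilon}+o(1).$$
Apply Lemma 2.4(b), and let $\varepsilon\to0$. ∎

## 3.3 The Threshold

**Theorem 3.6.** Assume (1) and $W\ell^3\log W\le m\le W^{1+o(1)}$.

(a) If $\lambda<2$, all but $o(T)$ words of the text are single BPE tokens. Both $\tau(m)$ and $\tau^*(m)$ equal $1+o(1)$.

(b) If $\lambda>2$, then
$$\tau(m)=2-\rho(m)+o(1),\qquad \rho(m)\le\frac2{\lceil\lambda\rceil}+o(1),$$
where $2/\lceil\infty\rceil=0$.

(c) If $\lambda>2$ is finite and not an integer, then also $\rho(m)\ge1/\lfloor\lambda\rfloor-o(1)$.

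*Proof.* By Lemma 2.4(a), only $o(T)$ adjacent pairs lie inside words, and
$$\tau(m)\le2-\rho(m)+o(1). \tag{3}$$

(a) Here $c_1\le W^{-1/2-\eta}$ for some fixed $\eta>0$. Lemma 3.4 gives $U_{1,1}(m)=o(1)$, so $\rho(m)=1-o(1)$. A word that has cuts at both ends and contains no adjacent pair is a single token. The claims about $\tau$ and $\tau^*$ follow from (2), (3) and $\tau^*\le\tau$.

(b) If $\lambda=\infty$, Lemma 3.5 with $\gamma=1$ gives $\tau(m)\ge2-o(1)$. Together with (3), this gives $\rho(m)=o(1)$ and $\tau(m)=2+o(1)$.

Suppose $\lambda$ is finite. Then $c_1=1/n=W^{-1/\lambda+o(1)}$, so $U_{1,h}(m)$ and $U_{h,1}(m)$ are $o(1)$. Lemma 2.4(b) with $r=1$ gives the reverse of (3). Choose $\varepsilon$ so small that $d+1=\lceil\lambda\rceil$ in Lemma 3.3 for all large $W$. Then
$$\rho(m)\le\rho(k)=\mu+o(1)\le2/\lceil\lambda\rceil+o(1).$$

(c) Keep this choice of $\varepsilon$. For large $W$, we have $d=\lfloor\lambda\rfloor$ and $h=d+1$. If $a,b\ge1$ and $a+b=h$, then
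$$c_ac_b=n^{-h}=W^{-h/\lambda+o(1)},\qquad h/\lambda>1.$$
By Lemma 3.4, for all but $o(T)$ boundaries, none of these $d$ windows lies inside a token after $m$ steps. Call such boundaries *ordinary*.

The $(1,d)$-window of an ordinary boundary has a cut at one of its $d$ internal gaps. This cut was present after $k$ steps, so Lemma 3.3(a) gives $d\mu\ge1-o(1)$.

Now consider an ordinary boundary that is a cut after $k$ steps. With $o(T)$ exceptions, its two adjacent tokens have total length at least $h$, by Lemma 3.3(c). If this cut were later removed, the resulting token would contain a window with $a+b=h$. So the cut survives, and
$$\rho(m)\ge\mu-o(1)\ge1/d-o(1).\qquad∎$$

## 3.4 Other Merge Sequences

When words have fixed length, the failure to recover them above the threshold is shared by all merge sequences.

**Theorem 3.7.** Assume (1), with $\ell$ fixed and $\lambda>2$. With high probability, for every merge sequence of any length, at least $(1/(18\ell)-o(1))T$ words of the text are not single tokens.

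*Proof.* The assumptions imply that $\lambda$ is finite and $n\to\infty$. Given a total order on the $n^2$ letter pairs, call a gap *early* if the pair across it strictly precedes the pairs across the $\ell-1$ nearest gaps on each side.

In a uniform string, take five consecutive blocks of $\ell$ gaps. With probability $1-o(1)$, all the letters involved are distinct. Blocks 1, 3 and 5 are independent and identically distributed. Hence, with probability $1/3-o(1)$, block 3 contains the earliest pair among these three blocks. In that case the earliest pair of all five blocks lies in block 2, 3 or 4, and its gap is early.

By stationarity, a given gap is early with probability at least $1/(9\ell)-o(1)$, uniformly over orders. Since $\log((n^2)!)\le W^{2/\lambda+o(1)}$, Lemma 3.2 applies to all orders at once. Thus, for every order, at least a $1/(9\ell)-o(1)$ fraction of the boundaries are early.

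Given a merge sequence, order the letter pairs by their first appearance in it, and put the unused pairs last. Suppose both words at an early boundary become single tokens. Some letter pair inside them is merged, so the pair across the boundary is also in the sequence, and it comes before any merge inside the two words. At that step both boundary letters are still tokens. By strictness, the neighboring gaps carry different pairs. The step therefore removes the boundary, a contradiction.

So every early boundary touches a word that is not a single token. Each word touches at most two boundaries, and the theorem follows. ∎

# Chapter 4. The BPE Approximation Factor

Although a merge sequence may have to cross some boundaries, it need not pay an extra token for each. We construct one that grows each word outward from a rare marker.

**Theorem 4.1.** Assume (1), $\lambda>2$ and $\ell/h\to\infty$. There is $m_0=W^{1+o(1)}$ such that $\tau^*(m)=1+o(1)$ whenever $m_0\le m\le W^{1+o(1)}$. For these budgets,
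$$\frac{\tau^*(m)}{\tau(m)}\le\frac34+o(1),\qquad\text{and}\qquad \frac{\tau^*(m)}{\tau(m)}=\frac12+o(1)\ \text{ if }\lambda=\infty .$$

*Proof.*

**Construction.** Choose disjoint sets $\Sigma_1,\Sigma_2\subseteq\Sigma$ and an integer $s$ with $1\le s<2h$. A *marker* is a string in $\Sigma_1\Sigma_2^s$. A *stub* is a token spelled by a string in $\Sigma_1\Sigma_2^j$ with $1\le j<s$. A token is *marked* if its spelling contains a marker. The sequence has four phases.

1. For $j=1,\dots,s$, merge each symbol spelled in $\Sigma_1\Sigma_2^{j-1}$ with each following letter of $\Sigma_2$.
2. While some adjacent pair has a marked member and spells a substring of a lexicon word, merge it.
3. List the current pair types consisting of a marked token followed by a stub. Merge them all.
4. While some adjacent pair spells a substring of a lexicon word, merge it.

After Phase 1, every occurrence of a marker is a token. In Phase 3, no symbol is both a left member and a right member of a listed pair, so every listed occurrence is merged. This is the non-interference principle of [1, Lemma 4.1].

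By Lemma 2.1(b), Phases 2 and 4 each use at most $W\ell^2$ merges. If there are $A$ marker types and $B$ stub types, the whole sequence has length at most
$$A+B+2W\ell^2+(A+W\ell^2)B. \tag{4}$$

**Behavior of the construction.** Call a boundary *exposed* if either of the following holds:

- its $(2h,2h)$-window contains a marker;
- some $(a,b)$-window with $a,b\ge1$ and $a+b=2h$ is a substring of a lexicon word.

After Phase 2, a marked token can cross only exposed boundaries. Indeed, a crossing token of length at most $2h$ gives the first condition. A longer one was formed in Phase 2, so it is a substring of a lexicon word and gives the second.

Call a word of the text *good* if it contains a marker and neither of its boundaries is exposed. After Phase 2, a good word contains a whole marked token. It contains no other whole token, since otherwise Phase 2 could continue.

At most one further token starts in this word. That token follows the marked one and crosses the right boundary. It is unmarked and has at least two letters, so it is a stub, and Phase 3 absorbs it. Hence at most one final token starts in each good word.

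After Phase 4, every word contains at most one whole token, so at most two tokens start in it. The final number of tokens is therefore at most $T$ plus the number of words that are not good.

**Choice of parameters.** Take $|\Sigma_1|=|\Sigma_2|=qn$. A uniform string of length $s+1$ is a marker with probability $\delta=q^{s+1}$. We arrange that
$$\delta h\to0,\qquad\delta\ell\to\infty. \tag{5}$$

If $\lambda$ is finite, then $h$ is bounded and $\ell\to\infty$. Take $s=1$ and $qn=\lceil n\ell^{-1/4}\rceil$. Then $\delta\sim\ell^{-1/2}$, $A\le n^2\le W$, and $B=0$.

If $\lambda=\infty$, take $qn=\lfloor n/2\rfloor$ and put $\omega=\min(h,\sqrt{\ell/h})$, which tends to infinity. Choose the least $s$ with $\delta\le1/(h\omega)$. As $1/3\le q\le1/2$, we have $\delta\ge1/(3h\omega)$ and $s=O(\log h)$. Therefore $A,B\le n^{s+1}=W^{o(1)}$.

In both cases (5) holds, and (4) is at most $W^{1+o(1)}$.

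**Almost all words are good.** The number of markers in a word has mean $(\ell-s)\delta\to\infty$. Occurrences at overlapping positions exclude each other, and those at disjoint positions are independent. The variance is thus at most the mean, and the word contains a marker with probability $1-o(1)$.

The two indices at a boundary are different with probability $1-1/W$. Given this, the first exposure condition has probability at most $4h\delta=o(1)$.

For the second condition, fix one of fewer than $2h$ windows and one of at most $W\ell$ intervals of length $2h$ inside lexicon words. The two intervals are different, because only the window crosses a boundary. They agree with probability $n^{-2h}\le W^{-2}$. This holds even if they overlap: reveal the letters from left to right, and note that each letter of the later interval must equal one already revealed. The second condition therefore has probability at most $2h\ell/W=o(1)$.

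By Markov's inequality, only $o(T)$ words are not good.

**Approximation ratio.** Let $m_0$ be the maximum of (4) and $\lceil W\ell^3\log W\rceil$. The construction and (2) give $\tau^*(m)=1+o(1)$. Theorem 3.6(b) gives $\tau(m)\ge4/3-o(1)$, and gives $\tau(m)=2+o(1)$ when $\lambda=\infty$. ∎

**Remark 4.2 (Pretokenization).** Insert a distinct delimiter at every boundary, as in [1]. With high probability, every lexicon word occurs at least twice. While some word is split, BPE then chooses a pair inside a word, since pairs containing delimiters have utility one. All copies of a word evolve identically, so every word is one token after at most $W(\ell-1)$ steps. For $\lambda=\infty$ and the budgets of Theorem 3.6, supplying the boundaries therefore halves the token count, asymptotically and not counting the delimiters.

# Chapter 5. Tokenizing a Weighted Language

We now allow both letters and words to have unequal frequencies. Fix $\Sigma$ and a Markov chain on $\Sigma$ whose initial and transition probabilities are all at least $c>0$. The lexicon words are independent runs of this chain of length $\ell$. Fix $\alpha\in[0,1]$, and draw the indices independently with $\Pr[J=i]$ proportional to $i^{-\alpha}$.

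This model allows strong cues to the boundaries. For example, one letter may begin 99% of all words and be very rare elsewhere.

In this chapter, put $p=1-c$ and $h=\lceil\log_{1/p}W\rceil$.

**Theorem 5.1.** In this model, let $W\to\infty$, $T\ge W^2$, and $2h\le\ell\le(\log W)^{O(1)}$.

(a) If $m\to\infty$, then $\rho(m)=o(1)$.

(b) If $\alpha<1$ and $W\ell^3\log W\le m\le W(\log W)^{O(1)}$, then $\tau(m)=2+o(1)$. If also $\ell/h\to\infty$, then $\tau^*(m)=1+o(1)$.

*Proof.* Constants may depend on the chain and on $\alpha$. Let $\sigma$ be the probability that two independent indices agree. Then $1/W\le\sigma\le\min(1/\log W,\,W^{\alpha-1})$.

**The first steps.** For (a), let $k$ be a large constant, and let $Q$ be a sufficiently large constant depending on $k$. For (b), take
$$k=\lceil\exp((\log\log W)^2)\rceil,\qquad Q=\lceil(\log\log W)^3\rceil .$$
Put $R=Q^8$, so that $2R\le\ell$ for large $W$. Let $\nu$ be the stationary law on strings of length $2R$. Lemma 3.1, with $\kappa=\lceil1/c\rceil$, gives
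$$\nu(f^+)-\nu(f^-)\le1/\log k$$
for every sequence of at most $k$ merges with distinct spellings.

Let $\nu_j$ be the law of the $2R$ letters around the gap after the $j$-th letter of a word, when this word and its neighbors are spelled independently. This law differs from $\nu$ only in the distribution of the first letter and in at most one transition. Therefore
$$c^2\nu\le\nu_j\le c^{-2}\nu .$$

Let $\Delta_j$ be the $L^1$ distance between $\nu_j$ and the corresponding empirical distribution in $S$. The windows around gaps $(i,j)$ and $(i',j)$, for $|i-i'|\ge3$, depend on six indices. These are distinct with probability at least $1-15\sigma$, and in that case the windows are independent with law $\nu_j$. Each empirical frequency consequently has mean square error $O(\sigma)$. Hence
$$\mathbb E\Delta_j=O(\eta),\qquad\eta=n^{2R}\sqrt\sigma .$$
In (a), $\eta=o(1)$. In (b), $\eta\le W^{-\Omega(1)}$.

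Let $\varphi_j$ be the fraction of $i$ for which gap $(i,j)$ is a cut after $k$ BPE steps. Up to errors $O(1/T)$,
$$c^2\nu(f^-)-\Delta_j\le\varphi_j\le c^{-2}\nu(f^+)+\Delta_j .$$
Lemma 2.3, with $d=\lfloor\frac12\log_nk\rfloor$, bounds the average of the $\varphi_j$ by $O(1/\log k)$. Averaging the left inequality over $j$ gives $\mathbb E\,\nu(f^-)=O(1/\log k+\eta)$. The right inequality then gives
$$\mathbb E\varphi_j=O(1/\log k+\eta)\qquad\text{for every }j. \tag{6}$$
In (a), $k$ is an arbitrarily large constant and $m\ge k$ eventually. This proves (a).

**The remaining steps.** For (b), put $r=\lceil(\log\log W)^{3/2}\rceil$. By (6), $\rho_r(m)=o(1)$.

Call an index *rare* if it exceeds $W/\log W$. Each rare index has probability at most $\theta=(\log W)/W$. Since $\alpha<1$, the other indices have total probability $o(1)$.

Repeat the proof of Lemma 3.4, counting only collisions between boundaries whose indices are all rare. Reveal the lexicon prefixes before the suffixes. Every letter takes a prescribed value with conditional probability at most $p$. The expected collision probability is therefore at most
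$$(\theta+p^a)(\theta+p^b)+\frac3{T-1}.$$
For $(a,b)=(r,h)$, $(h,r)$ or $(h,h)$, this is $O(\theta p^r)$. Since $p^r$ is smaller than every fixed negative power of $\log W$, we have $m\ell\theta p^r\to0$.

All three values of $U_{a,b}(m)$ are thus $o(1)$. Lemma 2.4 gives $\tau(m)=2+o(1)$ and $\tau^*(m)\ge1-o(1)$.

**The optimal strategy.** Suppose $\ell/h\to\infty$. Use the construction of Chapter 4 with $\Sigma_1=\{x\}$ and $\Sigma_2=\{y\}$, for distinct letters $x,y$. Choose the least $s$ with $\delta=P(y,y)^s\le1/(h\omega)$, with $\omega$ as before. Then (5) holds and $s=O(\log h)$. Also $A=1$ and $B<s$, so (4) is at most $m$.

A marker occurs at any given position inside a word with probability $\Theta(\delta)$. Overlapping occurrences are impossible. Disjoint occurrences separated by $u$ letters have covariance $O(\delta^2e^{-\Omega(u)})$, because a positive chain converges geometrically. The number of markers in a word thus has mean $\Theta(\ell\delta)$ and variance $O(\ell\delta)$. It is positive with probability $1-o(1)$.

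The two indices at a boundary differ with probability $1-\sigma$. Given this, the first exposure condition has probability $O(h\delta)$. The same left-to-right argument as before bounds the second by $2hW\ell p^{2h}=o(1)$. Almost all words are good, so $\tau^*(m)\le1+o(1)$. ∎

# Chapter 6. Conclusion and open questions

On a uniform random language with a near-linear budget, BPE recovers the words when $\lambda<2$ and misses a constant fraction of them when $\lambda>2$. When $\lambda=\infty$ and words are long compared with $\log_nW$, it attains asymptotically half of the optimal compression rate. The destructive merges identified in [1] therefore need no adversary. They arise whenever the lexicon is too large to be visible in short-range statistics.

These results are asymptotic, and we do not claim that the limiting constants are accurate at practical sizes. Several questions remain.

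1. For finite $\lambda>2$, does $\tau$ converge, and to what value? We also leave the critical case $\lambda=2$ open.
2. Does BPE without pretokenization lose almost all boundaries when every word starts with a space that occurs nowhere else? Theorem 5.1 allows any fixed positive chain, but not a perfect cue.
3. What is the token ratio at Zipf exponent exactly 1? There we prove only the loss of boundaries.
4. For $\lambda=\infty$, what budget does BPE need to reach one token per word? Lemma 3.5 shows that its exponent is at least $5/4$.
5. The sequence in Chapter 4 is built with knowledge of the lexicon. Can a simple training rule match it using the text alone?

# Appendix A. Proof of the Locality Lemma

We prove Lemma 3.1. The idea is that influence from outside $X$ can move inward only through merges performed in increasing order, and random text has no long chain of this kind.

The *rank* of a string is the position in the sequence of the merge that has this spelling, if one exists. Put $g=4\kappa Q^4$. Consider three properties of $X$.

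- **(G1)** No substring of $X$ of length $Q$ occurs in the spelling of a merge.
- **(G2)** No substring of $X$ of length $2Q$ has a period smaller than $Q$.
- **(G3)** For each $2\le d<Q$ and each residue modulo $d$, consider the consecutive blocks of length $d$ in $X$ with that alignment. No $g$ of these blocks have ranks that are strictly increasing, or strictly decreasing, from left to right.

**Probability of these properties.** By Lemma 2.2, (G1) fails with probability at most $2R\cdot kQ\cdot p^Q$.

Once a position and a period are fixed, a violation of (G2) prescribes at least $Q$ letters in terms of earlier ones. So (G2) fails with probability at most $2R\cdot Q\cdot p^Q$.

For (G3), each alignment has at most $R$ blocks. The bound $P^t(a,b)\le\kappa\pi(b)$ holds for every $t\ge1$. Hence the joint law of $g$ disjoint blocks is at most $\kappa^g$ times the law of $g$ independent stationary blocks. Independent, identically distributed blocks have strictly increasing ranks with probability at most $1/g!$, and the same holds for decreasing ranks. For one length and alignment, the failure probability is therefore at most
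$$2\binom Rg\frac{\kappa^g}{g!}\le2\left(\frac{e^2\kappa R}{g^2}\right)^g\le2\cdot2^{-g}.$$
There are fewer than $Q^2/2$ choices of length and alignment. Since $R=Q^8$ and $p\ge1/2$, the three failure probabilities sum to at most $5kQ^9p^Q$.

**The properties determine the middle gap.** Assume (G1)–(G3). Number the gaps so that the middle is $0$ and the ends of $X$ are $-R$ and $R$. We construct gaps
$$a_t\le-R/2,\qquad b_t\ge R/2$$
that are cuts after $t$ merges in *every* context $yXy'$. By Lemma 2.1(a), the tokens between them are then the same in every context. Start with $a_0=-R+Q$ and $b_0=R-Q$.

Let merge $t+1$ be $(u,v)$. If it removes $a_t$ in no context, put $a_{t+1}=a_t$.

Otherwise, the first token after $a_t$ is $v$, and in some context the spelling of the merge occurs across $a_t$. This spelling is shorter than $Q$. If it were not, a piece of it of length $Q$ touching $a_t$ would lie in $X$, contrary to (G1). The whole occurrence therefore lies in $X$. We call it the *witness* of this move, and define $a_{t+1}$ as follows.

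- If $u\ne v$, let $a_{t+1}$ be the right end of this token $v$. The merge cannot remove that cut, since the token on its left is not $u$.
- If $u=v$, let $a_{t+1}$ be the right end of the maximal run of tokens $v$ starting at $a_t$. By (G2), this run has fewer than $2Q$ letters, so it ends before $b_t$. The next token is not $v$, so this cut also survives in every context.

Each move has length less than $2Q$, and its witness ends in $(a_t,a_{t+1}]$. Successive witnesses thus have strictly increasing right ends and strictly increasing ranks. By (G3), fewer than $g$ of them have any given length and alignment. There are consequently fewer than $Q^2g$ moves, and their total length is less than
$$2Q^3g=8\kappa Q^7\le R/4 .$$
This maintains $a_{t+1}\le-R/2$.

For $b_t$, move left past the last token $u$ when $u\ne v$, or past the last maximal run of tokens $u$ when $u=v$. The new cut survives for the corresponding reason. Successive witnesses now move left as their ranks increase, so the decreasing case of (G3) gives the same bound.

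At the end of the sequence, gap $0$ lies between two cuts common to all contexts. Its status is therefore the same in every context, and $f^+(X)=f^-(X)$. ∎
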